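# Training Semi-Dual Neural Optimal Transport in Hilbert Spaces: Last-Iterate Convergence at a Resolution-Independent Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-dual Neural Optimal Transport (SNOT) can return maps that solve its max–min problem but miss the target distribution. Gaussian smoothing of the source removes these spurious solutions at exact population optimizers. We prove that it also removes them from the output of stochastic training, provided the inner minimization is solved to a stated tolerance.

The source is an arbitrary measure with finite second moment on a separable Hilbert space. We first bound the curvature of the smoothed objective by $w/\varepsilon$, where $\varepsilon$ is the noise level and $w$ is a Gaussian width. The constant is sharp. We then show that this curvature costs only logarithmic factors. For potentials linear in their parameters, after $N$ stochastic gradient steps with a geometric learning rate, the last map matches the target in kernel distance at rate $N^{-1/2}\log(N/\varepsilon)$. The constants do not depend on the resolution. For smooth nonlinear potential networks, the leading term is $N^{-1/4}$ and is independent of $\varepsilon$.

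Consequently, the learned plans approach the set of optimal plans in $W_2$ for every pair of measures with finite second moments, and suitable potentials attain minimax Wasserstein rates. For power-law annealing, convergence is guaranteed exactly when the learning rate and the inner tolerance decay faster than the noise.

## 1 Introduction

SNOT trains a potential $V$ and a transport map $T$ against each other [1, 2]. When the source is singular, an optimal potential need not determine the map, and the learned map can have the wrong image. Choi, Choi and Kwon [3] proposed adding Gaussian noise to the source and annealing it. Choi, Yoon, Kwon and Choi [4] extended this method to functional data in Hilbert spaces. They proved that noise with injective covariance makes the inner minimizer identifiable, and that the exact smoothed plans accumulate at optimal plans.

These theorems concern exact optimizers. Finite-sample optimization, noise schedules and resolution-independent convergence are left open in [4]. We address all three for the stochastic training of the potential.

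**Identifiability does not imply trainability.** There are two obstacles. In infinite dimensions, a nearly optimal potential can have a badly wrong inner minimizer even after smoothing (Section 5.1). Also, the objective can become ill-conditioned as the noise vanishes [5]. This suggests a trade-off between smoothing bias and training time.

**Curvature of the smoothed objective.** The noise is added to the input, while training moves the potential. We show that input noise nevertheless smooths the objective in every Lipschitz direction of the potential. The bound involves neither the source nor the dimension, and no regularity of a transport map is assumed.

**Convergence of the last iterate.** The usual analysis of smooth stochastic optimization would now give an iteration count polynomial in $1/\varepsilon$. We use smoothness only in the final stretch of training and obtain a polylogarithmic dependence. The guarantee concerns the single map returned by the algorithm. A guarantee for a mixture of the maps visited would not resolve the problem, since every member of a correct mixture can be spurious.

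The contributions are:

- A sharp, dimension-free curvature bound for the smoothed semi-dual (Theorem 3.1).
- Last-iterate rates with inexact inner minimization, for linear and nonlinear potentials (Theorem 4.1).
- $W_2$ convergence of the trained plans for arbitrary marginals (Theorem 4.2), and minimax rates for the target error (Theorem 4.3).
- The exact convergence criterion for power-law annealing (Theorem 5.1).

**Relation to prior work.** Duality-gap estimates for neural transport maps [1, 2, 6] assume strong convexity of the learned potential and do not analyze training. Selitskiy and Millard [7] stress that objective values must be supplemented by control of the marginal. Chu, Choi and Kwon [5] identify the ill-conditioning at small noise and use it to motivate a terminal noise level. We determine its worst-case size and show that it has little effect on the number of outer steps. Cazelles, Pauwels and Portales [8] prove a dual error bound for bounded densities in $\mathbb R^d$, with dimension-dependent constants.

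Stochastic dual ascent goes back to Genevay et al. [9], who treat discrete targets and, with entropic regularization, kernel potentials. Later unregularized analyses [10, 11] concern finite targets and sources with regular densities. We know of no earlier convergence theorem for SNOT training with arbitrary singular marginals, even in finite dimensions.

Several ingredients have precedents. Bounding a Hessian trace by Gaussian integration by parts comes from the analysis of perturbed-leader algorithms [12]. Stability of randomly tilted minimizers under nonlinear perturbations, with dimension-dependent constants, appears in [13]. Our multiscale argument parallels recursive regularization [14, 15], which obtains small gradients by repeatedly modifying the objective. Here the objective is unchanged, and the regularizing effect of gradient flows [16, 17] does that work. For nonlinear potentials we also use the Moreau-envelope argument of Davis and Drusvyatskiy [18].

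## 2 Background

**Optimal transport.** Let $H$ be a separable Hilbert space and $c(x,y)=\frac12\|x-y\|^2$. For $\mu,\nu\in\mathcal P_2(H)$, write $C(\mu,\nu)=\frac12W_2^2(\mu,\nu)$ and let $\operatorname{Opt}(\mu,\nu)$ be the set of optimal plans. Maps take values in a closed set $\mathcal Y$ that lies in the centered ball of radius $R$ and satisfies $\nu(\mathcal Y)=1$. Theorem 4.2(ii) treats unbounded targets.

**Gaussian smoothing.** Let $Q$ be a positive self-adjoint trace-class operator. Let $X\sim\mu$, $Y\sim\nu$ and $G\sim\mathcal N(0,Q)$ be independent, and set $\mu_\varepsilon=\operatorname{Law}(X+\varepsilon G)$. Our estimates use
$$
\|y\|_Q=\|Q^{1/2}y\|,\qquad
w=\mathbb E\sup_{y\in\mathcal Y}\langle G,y\rangle\le R\sqrt{\operatorname{Tr}Q},\qquad
\Delta=\mathbb E\|X\|^2+\mathbb E\|Y\|^2+\operatorname{Tr}Q .
$$

**The semi-dual objective.** For bounded continuous $V:\mathcal Y\to\mathbb R$ and measurable $T:H\to\mathcal Y$, let
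$$
\mathcal L_\varepsilon(V,T)=\int\big[c(x,T(x))-V(T(x))\big]\,\mu_\varepsilon(\mathrm dx)+\int V\,\mathrm d\nu .
$$
With $V^c(x)=\inf_{y\in\mathcal Y}[c(x,y)-V(y)]$, the reduced objective is
$$
J_\varepsilon(V)=\inf_T\mathcal L_\varepsilon(V,T)=\int V^c\,\mathrm d\mu_\varepsilon+\int V\,\mathrm d\nu\le C(\mu_\varepsilon,\nu).
$$
We call $T$ a *$\delta$-inner minimizer* if $\mathcal L_\varepsilon(V,T)\le J_\varepsilon(V)+\delta$. For $\delta>0$, one can be selected from a countable dense subset of $\mathcal Y$. The plan and the image learned by $T$ are
$$
\pi_T=\operatorname{Law}\big(X,T(X+\varepsilon G)\big),\qquad \nu_T=T_\#\mu_\varepsilon .
$$
The first marginal of $\pi_T$ is the original, unsmoothed source.

## 3 The Smoothed Semi-Dual on Hilbert Spaces

### 3.1 Curvature

Let $\operatorname{Lip}_Q(f)$ be the Lipschitz constant of $f:\mathcal Y\to\mathbb R$ for the seminorm $\|\cdot\|_Q$.

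**Theorem 3.1 (Sharp curvature bound).** *For every $\mu\in\mathcal P_2(H)$, every $\varepsilon>0$, every bounded continuous $V$, and every $f$ with $\operatorname{Lip}_Q(f)<\infty$,*
$$
0\le 2J_\varepsilon(V)-J_\varepsilon(V+f)-J_\varepsilon(V-f)\le \frac w\varepsilon\operatorname{Lip}_Q(f)^2 .
$$
*In every finite dimension there is an example in which $w/\varepsilon$ is the best constant.*

### 3.2 Parameterized potentials

Let $\phi$ range over a separable Hilbert space with norm $|\cdot|$. We assume that $V_0=0$ and that the tangent features $\Psi_\phi(y)=\nabla_\phi V_\phi(y)$ satisfy
$$
|\Psi_\phi(y)|\le1,\qquad
|\Psi_\phi(y)-\Psi_\phi(y')|\le\Lambda\|y-y'\|_Q,\qquad
|\Psi_\phi(y)-\Psi_{\phi'}(y)|\le\tfrac\beta2|\phi-\phi'| .
\tag{1}
$$
The associated kernel distance (maximum mean discrepancy) is
$$
d_\phi(\alpha,\nu)=\Big|\int\Psi_\phi\,\mathrm d(\alpha-\nu)\Big| .
$$
A potential is *linear* if $V_\phi=\langle\phi,\Psi\rangle$. In that case $\beta=0$, and we write $d_\Psi$. A potential is *separating* if there is a fixed bounded continuous feature map $\Psi$ such that $d_\Psi$ is a metric on $\mathcal P(\mathcal Y)$ and $d_\phi\ge d_\Psi$ for all $\phi$.

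**The Gaussian-kernel potential.** Take $\Psi(y)=\exp(i\langle\,\cdot\,,y\rangle)$ in $L^2(\mathcal N(0,Q);\mathbb C)$, viewed as a real Hilbert space. Then $\Lambda=1$ and
$$
\langle\Psi(y),\Psi(y')\rangle=\exp\big(-\tfrac12\|y-y'\|_Q^2\big).
$$
After $k$ single-sample steps, $V_\phi$ is a radial basis network with $2k$ units. If $Q$ is injective, $\mathcal N(0,Q)$ has full support. Since characteristic functions are continuous and determine measures, $d_\Psi$ is then a metric on $\mathcal P(H)$.

**Deep potentials.** Consider a finite network with smooth activations that reads finitely many smoothed modes, with weights confined by a reparameterization such as $\tanh$. It satisfies (1) after rescaling and subtraction of its initial value. For injective $Q$, adding a Gaussian-kernel branch makes it separating. No lower bound on the width is needed.

**Proposition 3.2.** *Assume (1) and set $L=1+\beta+\Lambda^2w/\varepsilon$. Then $\phi\mapsto J_\varepsilon(V_\phi)$ has an $L$-Lipschitz gradient. Every $\delta$-inner minimizer $T$ for $V_\phi$ satisfies*
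$$
\Big|\nabla_\phi J_\varepsilon(V_\phi)-\int\Psi_\phi\,\mathrm d(\nu-\nu_T)\Big|^2\le4L\delta,
\tag{2}
$$
$$
\int c\,\mathrm d\pi_T\le C(\mu,\nu_T)+\delta+w\varepsilon .
\tag{3}
$$

By (3), the learned plan is always nearly optimal between its own marginals. What training must achieve is $\nu_T\approx\nu$. By (2), this amounts to making a gradient small. Appendix A proves both results of this section.

## 4 Method: Stochastic Training with Annealed Smoothing

### 4.1 Algorithm and last-iterate rates

We analyze Algorithm 1 of [4], with its fixed number of inner updates replaced by an inner tolerance. Start from $\phi_0=0$. Step $k$ is:

1. Obtain a $\delta_k$-inner minimizer $T_k$ for $V_{\phi_k}$ at noise level $\varepsilon_k$. It may depend measurably on the entire past.
2. Draw fresh independent copies $X_k,Y_k,G_k$ of $X,Y,G$ and set
$$
\phi_{k+1}=\phi_k+\eta_k\big[\Psi_{\phi_k}(Y_k)-\Psi_{\phi_k}\big(T_k(X_k+\varepsilon_kG_k)\big)\big].
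$$

After the last update, perform one more inner minimization. Denote the final parameter, plan and image by $\hat\phi,\hat\pi,\hat\nu$. The terminal noise level is $\varepsilon\in(0,1]$, and $\varepsilon_k\ge\varepsilon$ for all $k$. All upper bounds also hold for minibatches.

Let $L$ be the constant of Proposition 3.2 at the terminal level, and put
$$
\ell=\log(\mathrm e+NL),\qquad\rho=\ell/N .
$$
Call a schedule *matched* if $\delta_k\le\eta_k$ and $w(\varepsilon_k-\varepsilon)\le\eta_k$ at every index, including the last. Constant noise is allowed.

**Theorem 4.1 (Last-iterate convergence).** *There is a universal constant $C_0$ such that the following hold for every $\mu\in\mathcal P_2(H)$, every $\nu\in\mathcal P(\mathcal Y)$ and every potential satisfying (1).*

*(i) Let the potential be linear, and run $N$ steps with any deterministic schedule with $\eta_k>0$. Put $\tau_k=\sum_{j=k}^{N-1}\eta_j$ and $\kappa_k=\delta_k+w(\varepsilon_k-\varepsilon)$. Then*
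$$
\mathbb E\,d_\Psi(\hat\nu,\nu)^2\le C_0\Big[\frac\Delta{\tau_0}+\sum_{k=0}^{N-1}\frac{\eta_k(\eta_k+\kappa_k)}{(\tau_{k+1}+1/L)^2}+L\delta_N\Big].
\tag{4}
$$

*(ii) For a linear potential and a matched schedule with $\eta_k=\ell^{-1}\mathrm e^{-\rho k}$,*
$$
\mathbb E\,d_\Psi(\hat\nu,\nu)^2\le C_0(1+\Delta)\frac{\ell^2}N .
\tag{5}
$$

*(iii) For a general potential, enlarge $\beta$ if necessary so that $\beta\ge1$. Run with learning rate $(\beta N)^{-1/2}$ until an independent time $K$, uniform on $\{0,\dots,N-1\}$. Then run $N$ more steps with $\eta_{K+j}=\rho\,\mathrm e^{-\rho j}/(8\beta)$. For a matched schedule,*
$$
\mathbb E\,d_{\hat\phi}(\hat\nu,\nu)^2\le C_0\Big[(1+\Delta)\sqrt{\frac\beta N}+\frac{\ell^2}N\Big].
$$

The proof is in Appendix B. For nonconstant $\Psi$, the order $1/N$ in (5) cannot be improved by any method using $N$ target samples, since the problem includes estimating the weights of a two-point law.

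**Noise level.** In (ii) and (iii), the quantities $\varepsilon$, $w$ and $\Lambda$ enter the error only through $\ell$. The bias $w\varepsilon$ in (3) can therefore be made smaller than any prescribed power of $1/N$ without changing the rate.

**Resolution.** Project the data and the noise onto the first $M$ eigenvectors of $Q$. This increases none of $R$, $\operatorname{Tr}Q$ and $\Delta$, and the Gaussian-kernel potential still has $\Lambda=1$. Hence (5) is uniform in $M$.

**Finite targets.** Let $Q$ be injective and let $\mathcal Y$ consist of $n$ points. With indicator features, the inner problem is solved exactly by enumeration, and (5) gives
$$
\mathbb E\|\hat\nu-\nu\|_1\le\ell\sqrt{C_0(1+\Delta)n/N}.
$$
This holds for any source, with only logarithmic dependence on the separation of the points.

### 4.2 Plan-level convergence

**Theorem 4.2 (Convergence of the trained plans).** *In each of the following settings,*
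$$
\inf_{\pi\in\operatorname{Opt}(\mu,\nu)}W_2(\hat\pi,\pi)\longrightarrow0\quad\text{in probability as }N\to\infty .
$$

*(i) The set $\mathcal Y$ is compact, and a fixed separating potential is trained as in Theorem 4.1(ii) or (iii), with $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\sqrt N)$.*

*(ii) The measures $\mu,\nu\in\mathcal P_2(H)$ are arbitrary and $Q$ is injective. The Gaussian-kernel potential is trained as in Theorem 4.1(ii) with $\varepsilon=N^{-2}$. Here $\mathcal Y$ is the centered ball of radius $N$, and target samples are projected onto it.*

Part (ii) is a trained counterpart of the consistency theorem of [4], under the same assumptions on the marginals. It gives convergence in the norm of $H$, although the potential sees only the weaker norm $\|\cdot\|_Q$. The proof is in Appendix C.

### 4.3 Wasserstein rates

The quantity $W_2^2(\hat\nu,\nu)$ is the target error reported in [4]. Since $\Lambda$ enters (5) only logarithmically, we can use features that are nearly indicator functions. Let $Q$ be injective, with eigenvectors $e_j$ and nonincreasing eigenvalues $\lambda_j$.

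**Theorem 4.3 (Minimax target error).** *In each case below there is a linear potential, depending only on $(\mathcal Y,Q,N)$, for which training as in Theorem 4.1(ii) with $\varepsilon=1/N$ has the stated error.*

*(i) If $\mathcal Y$ is the unit cube in $\operatorname{span}\{e_1,\dots,e_m\}$ and $m\ge5$, then*
$$
\mathbb E\,W_2^2(\hat\nu,\nu)=O\big(N^{-2/m}\log^{3/2}N\big).
$$

*(ii) If $H$ is infinite-dimensional, $\mathcal Y=\{y:\sum_jj^{2s}\langle y,e_j\rangle^2\le1\}$ with $s>0$, and $\log(1/\lambda_j)=O(j)$, then*
$$
\mathbb E\,W_2^2(\hat\nu,\nu)=O\big((\log N)^{-2s}\big).
$$

*The constants depend on $\mu,\nu$ only through $\Delta$. Any estimator based on $N$ target samples has worst-case error at least of order $N^{-2/m}$ in (i), and $(\log N)^{-2s}$ in (ii).*

The proof is in Appendix D.

## 5 Spurious Solutions That Survive Smoothing

### 5.1 Nearly optimal potentials

A small objective gap would not have implied Theorem 4.2. For this example, let $H$ be infinite-dimensional, $Q$ injective, $\mathcal Y=H$ and $\nu=\mu_\varepsilon$. The optimal map is the identity. Write $y_n=\langle y,e_n\rangle$ and set
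$$
V_n(y)=\tfrac12y_n^2-\tfrac12(|y_n|-1)_+^2 .
$$
Then $0\le V_n(y)\le|y_n|$ and $V_n^c(x)=-|x_n|$. Thus $J_\varepsilon(V_n)$ tends to the optimal value $0$. Yet the exact inner minimizer is $x+\operatorname{sign}(x_n)e_n$, which stays at distance one from the identity.

### 5.2 Annealing too quickly

**Theorem 5.1 (Criterion for power-law annealing).** *Use single-sample steps with*
$$
\eta_k=(k+1)^{-p},\qquad\varepsilon_k=(k+1)^{-q},\qquad\delta_k=(k+1)^{-r},
$$
*where $0<p<1$ and $q,r>0$.*

*(i) If $q<\min(p,r)$, then every linear potential satisfying (1) has*
$$
\mathbb E\,d_\Psi(\hat\nu,\nu)^2=O\big(N^{p-1}+N^{q-p}+N^{q-r}\big).
$$

*(ii) If $q\ge\min(p,r)$, there is a one-dimensional problem with an admissible choice of inner minimizers for which this expectation stays bounded away from zero.*

Appendix E gives the proof. The counterexample shows, for any schedule, that the final learning rate and the final inner tolerance must both be $o(\varepsilon)$.

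## 6 Conclusion

Gaussian smoothing gives the semi-dual a dimension-free curvature bound, and a geometric learning rate makes training almost insensitive to the size of that bound. The last trained map is therefore nearly optimal onto its image, and its image approaches the target at a resolution-independent rate. Small noise requires accurate inner solves but few additional outer steps.

**Limitations.** The inner tolerance is an assumption. The inner problem is generally nonconvex, and we do not bound the cost of solving it, except for finite $\mathcal Y$. In particular, we do not prove that a fixed number of transport-network updates suffices. Condition (1) excludes trainable ReLU layers, and we do not know whether the nonlinear rate or the logarithmic factors are optimal. Convergence to the set of optimal plans is qualitative. The rates concern the target marginal and the optimality gap (3).

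## References

[1] L. Rout, A. Korotin, E. Burnaev. Generative modeling with optimal transport maps. ICLR, 2022.

[2] J. Fan, S. Liu, S. Ma, H. Zhou, Y. Chen. Neural Monge map estimation and its applications. TMLR, 2023.

[3] J. Choi, J. Choi, D. Kwon. Overcoming spurious solutions in semi-dual neural optimal transport. ICML, 2025.

[4] J.-H. Choi, J. Yoon, D. Kwon, J. Choi. Neural optimal transport in Hilbert spaces. arXiv:2602.14086, 2026.

[5] R. Chu, J. Choi, D. Kwon. Rate-optimal noise annealing in semi-dual neural optimal transport. arXiv:2602.04110, 2026.

[6] A. Makkuva, A. Taghvaei, S. Oh, J. Lee. Optimal transport mapping via input convex neural networks. ICML, 2020.

[7] A. Selitskiy, D. Millard. Stability of the Monge map in semi-dual optimal transport. arXiv:2605.05569, 2026.

[8] E. Cazelles, E. Pauwels, L. Portales. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366, 2026.

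[9] A. Genevay, M. Cuturi, G. Peyré, F. Bach. Stochastic optimization for large-scale optimal transport. NeurIPS, 2016.

[10] F. Genans, A. Godichon-Baggioni, F.-X. Vialard, O. Wintenberger. Stochastic optimization in semi-discrete optimal transport: convergence analysis and minimax rate. 2025.

[11] A. Mousavi-Hosseini, S. Zhang, M. Klein, M. Cuturi. Flow matching with semidiscrete couplings. 2025.

[12] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.

[13] A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT, 2020.

[14] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[15] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

[16] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

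[17] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.

[18] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[19] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2011.

[20] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. Bernoulli, 2019.

[21] M. Wainwright. *High-Dimensional Statistics.* Cambridge University Press, 2019.

## Appendix A. Proofs of Theorem 3.1 and Proposition 3.2

Define
$$
\Phi_V(x)=\tfrac12\|x\|^2-V^c(x)=\sup_{y\in\mathcal Y}\big[\langle x,y\rangle-\tfrac12\|y\|^2+V(y)\big],
\qquad A_\varepsilon(V)=\mathbb E\,\Phi_V(X+\varepsilon G).
$$
Then $-J_\varepsilon(V)$ equals $A_\varepsilon(V)-\int V\,\mathrm d\nu$ up to a constant independent of $V$. The functional $A_\varepsilon$ is convex and $1$-Lipschitz for the supremum norm.

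*Proof of Theorem 3.1.* Convexity gives the lower bound. For the upper bound, normalize $\operatorname{Lip}_Q(f)\le1$. For a finite set $Z\subset\mathcal Y$ and $b>0$, put
$$
u(t,x)=\frac1b\log\sum_{y\in Z}\exp\Big(b\big[\langle x,y\rangle-\tfrac12\|y\|^2+V(y)+tf(y)\big]\Big).
$$
Let $p_y(t,x)$ be the normalized summands. Differentiating twice gives
$$
\partial_t^2u=\frac b2\sum_{y,y'}p_yp_{y'}\big(f(y)-f(y')\big)^2\le\frac b2\sum_{y,y'}p_yp_{y'}\|y-y'\|_Q^2 .
$$
Evaluate at $x=X+\varepsilon G$. Integration by parts for the Gaussian vector $(\langle G,y\rangle)_{y\in Z}$ yields
$$
\mathbb E\sum_yp_y\langle G,y\rangle
=\varepsilon b\,\mathbb E\Big[\sum_yp_y\|y\|_Q^2-\Big\|\sum_yp_yy\Big\|_Q^2\Big]
=\frac{\varepsilon b}2\,\mathbb E\sum_{y,y'}p_yp_{y'}\|y-y'\|_Q^2 .
$$
The left side is at most $w$. Hence $t\mapsto\mathbb E\,u(t,X+\varepsilon G)$ has second derivative at most $w/\varepsilon$, and the same bound holds for its second difference at $t=-1,0,1$.

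Let $b\to\infty$; the soft maximum differs from the maximum by at most $b^{-1}\log|Z|$. Then let $Z$ increase to a countable dense subset of $\mathcal Y$ and apply monotone convergence to each of the three terms. This proves the upper bound.

For sharpness, take $H=\mathbb R^n$, $Q=I$, $\mu$ the point mass at $0$, $\mathcal Y=\{-1,1\}^n$ and $f(y)=\prod_iy_i$. Then $\operatorname{Lip}_Q(f)=1$ and $w=n\sqrt{2/\pi}$. For $t>0$, the maximizer defining $\Phi_{tf}(\varepsilon G)$ is $\operatorname{sign}(G)$, with one exception. If this vector has $f=-1$ and $\varepsilon\min_i|G_i|<t$, the coordinate with smallest $|G_i|$ is flipped. Therefore
$$
\frac{\mathrm d}{\mathrm dt}A_\varepsilon(tf)=\mathbb P\big(\varepsilon\min_i|G_i|<t\big)=\frac w\varepsilon\,t+o(t).
$$
Since $A_\varepsilon(tf)$ is even in $t$, its second difference is $(w/\varepsilon)t^2+o(t^2)$. ∎

*Proof of Proposition 3.2.* Set
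$$
F_\varepsilon(\phi)=A_\varepsilon(V_\phi)-\int V_\phi\,\mathrm d\nu .
$$
This function is $2$-Lipschitz. By (1), $V_{\phi\pm h}$ is uniformly within $\beta|h|^2/4$ of $V_\phi\pm\langle h,\Psi_\phi\rangle$. Theorem 3.1 therefore gives
$$
-\beta|h|^2\le F_\varepsilon(\phi+h)+F_\varepsilon(\phi-h)-2F_\varepsilon(\phi)\le L|h|^2 .
$$
So $F_\varepsilon+\frac\beta2|\cdot|^2$ and both functions $\frac L2|\cdot|^2\pm F_\varepsilon$ are convex. For a continuous function, the latter property is equivalent to having an $L$-Lipschitz gradient (apply [19, Theorem 18.15] to $F_\varepsilon+\frac L2|\cdot|^2$).

Use $T$ as a competitor in the supremum defining $\Phi_{V_{\phi+h}}$. With $g=\int\Psi_\phi\,\mathrm d(\nu_T-\nu)$, we obtain
$$
F_\varepsilon(\phi+h)-F_\varepsilon(\phi)\ge\int(V_{\phi+h}-V_\phi)\,\mathrm d(\nu_T-\nu)-\delta\ge\langle g,h\rangle-\tfrac\beta2|h|^2-\delta .
\tag{6}
$$
Combined with smoothness, this gives $\langle g-\nabla F_\varepsilon(\phi),h\rangle\le\delta+L|h|^2$ for every $h$. Optimizing over $h$ proves (2).

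Let $\Gamma(\alpha,\alpha')$ be the largest expected inner product among couplings of $\alpha$ and $\alpha'$. Every coupling of $\mu_\varepsilon$ and $\nu_T$ costs at least $\int V_\phi^c\,\mathrm d\mu_\varepsilon+\int V_\phi\,\mathrm d\nu_T$. Hence $T$ is $\delta$-optimal between these measures. Writing $\hat Y=T(X+\varepsilon G)$, we get
$$
\mathbb E\langle X,\hat Y\rangle\ge\Gamma(\mu_\varepsilon,\nu_T)-\delta-\varepsilon\,\mathbb E\langle G,\hat Y\rangle\ge\Gamma(\mu,\nu_T)-\delta-\varepsilon w .
$$
The last step adds independent noise to an optimal coupling of $\mu$ and $\nu_T$. This proves (3). ∎

We record two further facts. For $0\le\varepsilon\le\varepsilon'$,
$$
0\le F_{\varepsilon'}-F_\varepsilon\le w(\varepsilon'-\varepsilon).
\tag{7}
$$
The lower bound is Jensen's inequality, because $\Phi_V$ is convex. The upper bound follows from $\Phi_V(x+v)\le\Phi_V(x)+\sup_y\langle v,y\rangle$.

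Finally, $J_\varepsilon(0)\ge0$ and weak duality give, for $\varepsilon\le1$,
$$
F_\varepsilon(0)-\inf F_\varepsilon\le C(\mu_\varepsilon,\nu)\le\Delta .
\tag{8}
$$

## Appendix B. Proof of Theorem 4.1

In this appendix, $\lesssim$ hides universal constants.

### B.1 A last-iterate gradient bound

Let $F$ be a function on a Hilbert space such that $|\nabla F|\le2$, the gradient is $L$-Lipschitz, and $F+\frac\beta2|\cdot|^2$ is convex. Let $S_t$ be the flow of $\dot y=-\nabla F(y)$.

Grönwall's inequality shows that $S_t$ is $\mathrm e^{\beta t}$-Lipschitz. Applying this to nearby points on one trajectory shows that $\mathrm e^{-\beta t}|\nabla F(S_tx)|$ is nonincreasing. The next lemma is a form of the classical regularizing effect [16, 17].

**Lemma B.1.** *If $t>0$ and $\beta t\le1/4$, then for all $x,z$,*
$$
|\nabla F(S_tx)|^2\le\mathrm e^{6\beta t}\Big(|\nabla F(z)|^2+\frac{|x-z|^2}{t^2}\Big).
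$$

*Proof.* Put $y_s=S_sx$ and $I(s)=\int_0^s\mathrm e^{-\beta u}\,\mathrm du$, and define
$$
E(s)=I(s)\big(F(y_s)-F(z)\big)+\tfrac12\mathrm e^{-\beta s}|y_s-z|^2 .
$$
Weak convexity gives $\langle\nabla F(y_s),z-y_s\rangle\le F(z)-F(y_s)+\frac\beta2|y_s-z|^2$. Hence, for $s\le t$,
$$
E'(s)\le-I(s)|\nabla F(y_s)|^2\le-s\,\mathrm e^{-2\beta t}|\nabla F(y_t)|^2 .
$$
With $v=|y_t-z|$, weak convexity also gives
$$
E(t)\ge-t|\nabla F(z)|\,v+\tfrac12(2\mathrm e^{-\beta t}-1)v^2\ge-\tfrac12t^2\mathrm e^{4\beta t}|\nabla F(z)|^2 ,
$$
since $2\mathrm e^{-\beta t}-1\ge1-2\beta t\ge\mathrm e^{-4\beta t}$. Integrate the bound on $E'$ and use $E(0)=\frac12|x-z|^2$. ∎

**Lemma B.2.** *Let $x_{k+1}=x_k-\eta_kg_k$ be adapted to a filtration $(\mathcal F_k)$, with $|g_k|\le2$ and deterministic $\eta_k>0$. Suppose that, for deterministic $\kappa_k\ge0$, the means $\bar g_k=\mathbb E[g_k\mid\mathcal F_k]$ satisfy*
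$$
\langle\bar g_k-\nabla F(y),x_k-y\rangle\ge-\beta|x_k-y|^2-\kappa_k\qquad\text{for all }y.
\tag{9}
$$
*Put $\tau_k=\sum_{j=k}^{N-1}\eta_j$ and assume $\beta\tau_0\le1/4$. Then, for every $\mathcal F_0$-measurable $z$,*
$$
\mathbb E|\nabla F(x_N)|^2\lesssim\mathbb E|\nabla F(z)|^2+\frac{\mathbb E|x_0-z|^2}{(\tau_0+1/L)^2}+\sum_{k=0}^{N-1}\frac{\eta_k(\eta_k+\kappa_k)}{(\tau_{k+1}+1/L)^2}.
\tag{10}
$$

*Proof.* **Step 1: the iterates track the flow, independently of $L$.** Let $y$ be $\mathcal F_k$-measurable, $y_s=S_sy$ and $\eta=\eta_k$. Then
$$
x_{k+1}-y_\eta=x_k-y-\int_0^\eta\big(g_k-\nabla F(y_s)\big)\,\mathrm ds .
$$
The integrand has norm at most $4$, and $|y_s-y|\le2s$. Squaring and using (9) gives
$$
\begin{aligned}
\mathbb E\big[|x_{k+1}-y_\eta|^2\mid\mathcal F_k\big]
&\le|x_k-y|^2-2\int_0^\eta\langle\bar g_k-\nabla F(y_s),x_k-y_s\rangle\,\mathrm ds+24\eta^2\\
&\le(1+4\beta\eta)|x_k-y|^2+26\,\eta(\eta+\kappa_k).
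\end{aligned}
$$

Let $t_k=\tau_0-\tau_k$. Define $\xi(t)=S_{t-t_k}x_k$ on $[t_k,t_{k+1})$, and $\xi(\tau_0)=x_N$. If $s\in[t_i,t_{i+1})$ and $t>s$, then $S_{t-s}\xi(s)=S_{t-t_i}x_i$. Iterate the one-step estimate from index $i$, and use the Lipschitz bound for the flow on the last incomplete interval. Since $4\beta\tau_0\le1$, this gives
$$
\mathbb E|\xi(t)-S_{t-s}\xi(s)|^2\lesssim\sum_{k:\,s<t_{k+1}\le t}\eta_k(\eta_k+\kappa_k),\qquad0\le s<t\le\tau_0 .
\tag{11}
$$

**Step 2: halve the remaining time repeatedly.** Let $n\ge0$ be the least integer with $2^{-n}\tau_0\le1/L$. Set
$$
s_j=(1-2^{-j})\tau_0,\qquad h_j=s_{j+1}-s_j,\qquad z_0=z,\qquad z_{j+1}=S_{h_j}\xi(s_j).
$$
Lemma B.1 gives
$$
|\nabla F(z_{j+1})|^2\le\mathrm e^{6\beta h_j}\big(|\nabla F(z_j)|^2+h_j^{-2}|\xi(s_j)-z_j|^2\big).
$$
The exponential factors have product at most $\mathrm e^{3/2}$. Therefore
$$
|\nabla F(z_n)|^2\lesssim|\nabla F(z)|^2+\sum_{j<n}h_j^{-2}|\xi(s_j)-z_j|^2 .
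$$
If $n\ge1$, then $h_0\ge(\tau_0+1/L)/4$, which handles $j=0$. For $1\le j<n$, apply (11) on $(s_{j-1},s_j]$. Every index $k$ occurring there satisfies $\tau_{k+1}+1/L\le6h_j$, and these intervals are disjoint. Thus $\mathbb E|\nabla F(z_n)|^2$ is bounded by a constant times the right side of (10).

**Step 3: use smoothness at the last scale.** The Lipschitz bound on $\nabla F$ and the growth bound along the flow give
$$
|\nabla F(x_N)|\le L\,|x_N-S_{\tau_0-s_n}\xi(s_n)|+\mathrm e^{1/4}\big(|\nabla F(z_n)|+L\,|\xi(s_n)-z_n|\big).
$$
Square, take expectations and apply (11) to the two distances. The indices involved have $\tau_{k+1}\le2/L$, so $L\le3/(\tau_{k+1}+1/L)$. When $n=0$, the second distance is instead $|x_0-z|$, and $L\le2/(\tau_0+1/L)$. This proves (10). ∎

### B.2 Application to training

Take $F=F_\varepsilon$ at the terminal noise level, and $x_k=\phi_k$. The stochastic gradients have norm at most $2$. Inequality (6) at level $\varepsilon_k$, together with (7), gives
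$$
F(y)\ge F(\phi_k)+\langle\bar g_k,y-\phi_k\rangle-\tfrac\beta2|y-\phi_k|^2-\kappa_k ,
\tag{12}
$$
where $\kappa_k=\delta_k+w(\varepsilon_k-\varepsilon)$. Adding the weak convexity inequality at $y$ proves (9). By (2), if $\hat\delta$ is the final tolerance, then
$$
d_{\hat\phi}(\hat\nu,\nu)^2\le2|\nabla F(\hat\phi)|^2+8L\hat\delta .
\tag{13}
$$

**Part (i).** Let $z$ minimize $F(z)+|z|^2/(2\tau_0)$. By (8),
$$
|\nabla F(z)|^2=|z|^2/\tau_0^2\le2\Delta/\tau_0 .
$$
Lemma B.2 with $\beta=0$, followed by (13), proves (4).

**Geometric schedules.** In (ii) and (iii) we may assume $\rho\le1$. Otherwise $\ell^2/N>1$, and the claims follow from $d_\phi\le2$.

Index the geometric phase from zero. In both parts, $\eta_k=\eta_0\mathrm e^{-\rho k}$, and the choice of $\ell$ gives $\eta_N\le\rho/L$. Consequently,
$$
\tau_k=\frac{\eta_k-\eta_N}{1-\mathrm e^{-\rho}},\qquad\tau_k+\frac1L\ge\frac{\eta_k}\rho .
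\tag{14}
$$
A matched schedule has $\kappa_k\le2\eta_k$. Each summand in (10) is therefore at most $3\mathrm e^2\rho^2$, and their sum is at most $3\mathrm e^2\ell^2/N$. Also $L\hat\delta\le\rho\le\ell^2/N$.

**Part (ii).** By (14), $\tau_0$ lies between $(1-\mathrm e^{-1})N/\ell^2$ and $2N/\ell^2$. Substitution into (4) proves (5).

**Part (iii).** Consider the first phase continued for $N$ steps, with $\eta=(\beta N)^{-1/2}$. Following [18], let
$$
M(x)=\min_z\big\{F(z)+\beta|z-x|^2\big\},
$$
and let $z_k$ be the unique minimizer at $x=\phi_k$. Then $\nabla F(z_k)=2\beta(\phi_k-z_k)$, so (9) implies
$$
\langle\bar g_k,\phi_k-z_k\rangle\ge\beta|\phi_k-z_k|^2-2\eta .
$$
Using $z_k$ as a competitor at $\phi_{k+1}$, we obtain
$$
\mathbb EM(\phi_{k+1})\le\mathbb EM(\phi_k)-2\beta^2\eta\,\mathbb E|\phi_k-z_k|^2+8\beta\eta^2 .
$$
Sum over $k<N$ and use (8). Since $K$ is independent and uniform,
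$$
\mathbb E|\nabla F(z_K)|^2=4\beta^2\,\mathbb E|\phi_K-z_K|^2\le(2\Delta+16)\sqrt{\beta/N}.
$$
For the second phase, (14) gives $\beta\tau_0\le1/4$ and $\tau_0+1/L\ge1/(8\beta)$. Apply Lemma B.2 conditionally on the first phase, with $z=z_K$, and conclude by (13). ∎

## Appendix C. Proof of Theorem 4.2

**Part (i).** A continuous metric on the compact space $\mathcal P(\mathcal Y)$ induces its topology. Theorem 4.1 therefore gives $W_2(\hat\nu,\nu)\to0$ in probability. By (3), $\int c\,\mathrm d\hat\pi\to C(\mu,\nu)$ in probability.

Every subsequence has a further subsequence along which both limits hold almost surely. Plans with first marginal $\mu$ and second marginal on $\mathcal Y$ form a $W_2$-compact set. Along the chosen subsequence, every accumulation point has second marginal $\nu$ and optimal cost. This proves (i).

For (ii), a cost bound takes the place of compactness. From now on, $\Psi$ is the Gaussian-kernel feature map.

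**Lemma C.1.** *Let $\pi_n$ couple $\mu$ and $\nu_n$. If $d_\Psi(\nu_n,\nu)\to0$ and $\limsup_n\int c\,\mathrm d\pi_n\le C(\mu,\nu)$, then the $W_2$ distance from $\pi_n$ to $\operatorname{Opt}(\mu,\nu)$ tends to zero.*

*Proof.* Start with any subsequence and let $(X_n,Y_n)\sim\pi_n$. The variables $Y_n$ are eventually bounded in $L^2$. Since $Q^{1/2}$ is compact, the laws of $(X_n,Q^{1/2}Y_n)$ are tight.

By Skorokhod's representation, we may assume that these pairs converge almost surely along a further subsequence. Injectivity of $Q$ lets us recover $Y_n$ measurably on the new probability space. As the $X_n$ have a common law, they converge in $L^2$ to some $X'$.

Passing to another subsequence, $Y_n$ converges weakly in $L^2$ to some $Y'$. The almost sure limit of $Q^{1/2}Y_n$ must be $Q^{1/2}Y'$. Hence $\mathbb E\Psi(Y_n)\to\mathbb E\Psi(Y')$, which forces $Y'\sim\nu$. Finally,
$$
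\limsup_n\mathbb E\|X_n-Y_n\|^2\le2C(\mu,\nu)\le\mathbb E\|X'-Y'\|^2 .
$$
The weak convergence of $X_n-Y_n$ to $X'-Y'$ is therefore strong, and $(X',Y')$ is optimal. ∎

**Part (ii).** Let $\nu^N$ be the projected target and $F^N$ the function $F_\varepsilon$ for this run. Here $\ell$ is of order $\log N$, and $w\varepsilon\to0$. By (5),
$$
\mathbb E\,d_\Psi(\hat\nu,\nu^N)^2=O(1/\tau_0),\qquad\tau_0\to\infty .
\tag{15}
$$
We will show that $\mathbb E|\hat\phi|^2=o(\tau_0)$.

Let $F^\infty$ be the corresponding function with $\mathcal Y=H$, target $\nu$ and no noise. It is finite, and bounded below by weak duality. We claim that
$$
\sup_{|\phi|\le2N}|F^N(\phi)-F^\infty(\phi)|\longrightarrow0 .
\tag{16}
$$
On this parameter set, $|V_\phi|\le2N$. The three differences between the problems are controlled as follows.

- Removing the noise changes the value by at most $w\varepsilon\to0$.
- Restoring the target changes it by at most $4N\,\mathbb P(\|Y\|>N)\to0$.
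- In the unconstrained inner problem, any $y$ with $\|x-y\|^2>8N$ is worse than $y=x$. For large $N$, the constraint thus has no effect when $\|x\|\le N/2$. Elsewhere it changes the value by at most $\frac12\|x\|^2+4N$, whose $\mu$-integral over $\{\|x\|>N/2\}$ tends to zero.

This proves (16).

Fix $\gamma>0$ and choose $z$ with $F^\infty(z)\le\inf F^\infty+\gamma$. All iterates satisfy $|\phi_k|\le2N$. For large $N$, (16) gives $F^N(z)-F^N(\phi_k)\le2\gamma$ for every $k$. By (12) with $\beta=0$,
$$
\mathbb E|\phi_{k+1}-z|^2\le\mathbb E|\phi_k-z|^2+4\gamma\eta_k+8\eta_k^2 .
$$
Summing and using $\eta_k\le1/\ell$ yields
$$
\mathbb E|\hat\phi-z|^2\le|z|^2+(4\gamma+8/\ell)\tau_0 .
$$
Since $\gamma$ is arbitrary, $\mathbb E|\hat\phi|^2=o(\tau_0)$.

By (15) and Cauchy–Schwarz, $|\hat\phi|\,d_\Psi(\hat\nu,\nu^N)\to0$ in mean. Weak duality and the inner tolerance give
$$
\int c(x,T_N(x))\,\mu_\varepsilon(\mathrm dx)\le C(\mu_\varepsilon,\nu^N)+\delta_N+|\hat\phi|\,d_\Psi(\hat\nu,\nu^N).
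$$
The right side tends to $C(\mu,\nu)$ in probability. Replacing the first coordinate $X+\varepsilon G$ by $X$ changes the root mean square displacement by at most $\varepsilon\sqrt{\operatorname{Tr}Q}$. Also, $d_\Psi(\nu^N,\nu)\to0$. Lemma C.1, applied along almost surely convergent subsequences, completes the proof. ∎

## Appendix D. Proof of Theorem 4.3

**Features.** We use a Lipschitz version of the standard multiscale partition argument [20]. Let $D=\operatorname{diam}\mathcal Y$ and $r_j=2^{-j}D$. For $0\le j\le n$, let $Z_j\subset\mathcal Y$ be an $r_j$-net of minimal size. Assign to each point of $Z_j$ a parent in $Z_{j-1}$ within distance $r_{j-1}$.

Let $P_M$ be the projection onto $\operatorname{span}\{e_1,\dots,e_M\}$. Choose $M$ so that $\|y-P_My\|\le r_n$ on $\mathcal Y$. For $z\in Z_n$, put
$$
u_z(y)=\big(2-\|P_M(y-z)\|/r_n\big)_+ .
$$
These numbers sum to at least one. Normalize them to a probability vector $p_n(y)$, which is supported within distance $4r_n$ of $y$. Let $p_j(y)$ be its image on $Z_j$ under the parent maps, and define
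$$
\Psi(y)=n^{-1/2}\big(p_1(y),\dots,p_n(y)\big).
$$
Normalization at most doubles $\ell^1$ distances here, and the parent maps do not increase them. Hence (1) holds with $\Lambda=2|Z_n|/(r_n\sqrt{\lambda_M})$.

**Upper bounds.** For $\alpha\in\mathcal P(\mathcal Y)$, write $\alpha_j=\int p_j\,\mathrm d\alpha$. Then $W_2(\alpha,\alpha_n)\le4r_n$.

Match $\alpha_n$ with $\nu_n$ greedily, from the leaves towards the root. The mass still unmatched after level $j$ is $\frac12\|\alpha_j-\nu_j\|_1$. Mass matched at level $j-1$ travels at most $8r_j$. By Cauchy–Schwarz,
$$
W_2^2(\alpha,\nu)\lesssim r_n^2+\sum_{j=1}^nr_j^2\|\alpha_j-\nu_j\|_1
\le r_n^2+\Big(n\sum_{j=1}^nr_j^4|Z_j|\Big)^{1/2}d_\Psi(\alpha,\nu).
\tag{17}
$$

For the cube, $|Z_j|=O(r_j^{-m})$. Take $M=m$ and $r_n\asymp N^{-1/m}$. Then $\ell$ and $n$ are $O(\log N)$. Since $m>4$, the last sum in (17) is $O(N^{1-4/m})$. Now (5) gives the bound in (i).

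For the ellipsoid, the logarithms of the covering and packing numbers at radius $h$ are of order $h^{-1/s}$ [21, Chapter 5]. Choose $r_n\asymp(\log N)^{-s}$ with $|Z_n|\le\sqrt N$. Since $\|y-P_My\|\le M^{-s}$, we may take $M=O(\log N)$, and again $\ell=O(\log N)$. By (5), the second term on the right of (17) has expectation $O(N^{-1/4}\log^2N)$. This gives the bound in (ii).

**Lower bounds.** We use a standard packing argument. Suppose $\mathcal Y$ contains $8N$ points at mutual distance at least $h$. Draw $2N$ independent uniform points from this packing, and let $\nu$ be their empirical law.

Round any estimator to the nearest packing points. This increases its $W_2$ error by a factor of at most two. The $N$ observations reveal at most half of the $2N$ draws, and the others remain independent and uniform. The expected mass common to $\nu$ and the rounded estimator is therefore at most
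$$
\frac12+\frac{2N}{8N}=\frac34 .
$$
The original estimator consequently has $\mathbb E\,W_2^2\ge h^2/16$. Take $h\asymp N^{-1/m}$ for the cube and $h\asymp(\log N)^{-s}$ for the ellipsoid. ∎

## Appendix E. Proof of Theorem 5.1

**Part (i).** Apply (4) with $L=O(N^q)$. The first term and the indices $k<N/2$ contribute $O(N^{p-1})$. The last term is $O(N^{q-r})$.

For $k\ge N/2$, put $j=N-k\ge1$. Since $q<p$, the following hold with constants independent of $j$ and $N$:
$$
\eta_k\asymp N^{-p},\qquad\tau_{k+1}+1/L\gtrsim jN^{-p}+N^{-q},\qquad\kappa_k\lesssim N^{-r}+jN^{-q-1}.
$$
Summing over $j$ gives $O(N^{q-p}+N^{q-r}+N^{p-q-1}\log N)$. The final term here is $O(N^{p-1})$.

**Part (ii).** Take $H=\mathbb R$ and $Q=1$. Let $\mu$ be the point mass at $0$, let $\nu$ be uniform on $\mathcal Y=\{-1,1\}$, and set $V_\phi(y)=\phi y$. The exact inner minimizer is $\operatorname{sign}(x+\phi)$. More generally, the map $T(x)=\operatorname{sign}(x+b)$ has inner gap at most $(b-\phi)^2/\varepsilon$, and
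$$
d_\Psi(\nu_T,\nu)=\mathbb P(|G|<|b|/\varepsilon).
$$

First use exact inner minimizers. Conditionally on everything except the last target sample, $\phi_N$ takes two values $2\eta_{N-1}$ apart with equal probabilities. With probability at least $1/2$, therefore,
$$
d_\Psi(\hat\nu,\nu)\ge\mathbb P(|G|<\eta_{N-1}/\varepsilon_N).
$$
This is bounded away from zero when $q\ge p$.

Next, both choices $b=\phi_N\pm\sqrt{\delta_N\varepsilon_N}$ give $\delta_N$-inner minimizers. One of them has
$$
d_\Psi(\hat\nu,\nu)\ge\mathbb P\big(|G|<\sqrt{\delta_N/\varepsilon_N}\big).
$$
This is bounded away from zero when $q\ge r$. ∎
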